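\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\BII}{\texttt{BII}}
\newcommand{\GEe}{\textup{(GE$_\eps$)}}
\newcommand{\Le}{\textup{(L$_\eta$)}}

\title{High Dimensional Model Explanations from Two Axioms:\\ A Robust Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To explain a black-box prediction, one often needs scores for sets of features as well as for single features. Patel, Strobel and Zick characterized one such explanation, the Banzhaf interaction index (\BII), by four axioms: symmetry, monotonicity, generalized 2-efficiency and the limit condition.

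We show that the last two axioms already determine every interaction of two or more features, and that they need only hold approximately. If they hold up to errors $\eps$ and $\eta$ respectively, then the score of such a set $S$ among $n$ features is within $2\eta+(2d+2\sqrt d)\eps$ of \BII, where $d=n-|S|$. Both leading constants are optimal. Symmetry and monotonicity turn out to have a quantitative role: together they remove the dependence on $d$, and neither does so alone.

We also determine what generalized 2-efficiency allows by itself, assuming neither linearity nor continuity. For each model and interaction order, it forces the explanation to be the \BII{} of a surrogate game. Under symmetry, we give all solutions in closed form.
\end{abstract}

\section{Introduction}\label{sec:intro}
When a learned model decides on a loan or a treatment, those affected may ask which inputs drove the decision. The answer often involves several inputs acting together, so many explanation methods report a score for each set of features. These methods disagree with one another, and axioms are a principled way of choosing among them.

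One axiom addresses the fact that the division of an input into features is itself a choice. Suppose that a sentiment classifier receives the review
\begin{quote}
\texttt{The ending is not half bad}
\end{quote}
An analyst may treat ``half bad'' as one feature or as two. \emph{Generalized 2-efficiency} asks that the interaction of ``not'' with the phrase be the sum of its interactions with the two words. Patel, Strobel and Zick \cite{psz} prove that this axiom, together with symmetry, monotonicity and a normalization called the limit condition, is satisfied only by the Banzhaf interaction index (\BII).

Their theorem raises two questions. How much of its conclusion is due to consistency under merging alone? And what remains of it when the axioms hold only approximately, as they do when scores are estimated from samples? An exact uniqueness theorem leaves open the possibility that tiny violations permit entirely different explanations. We answer both questions.

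\subsection{Our Contributions}
First, we strengthen the characterization of \cite{psz} (Section~\ref{sec:axiom}). For sets of at least two features we remove both symmetry and monotonicity, and add nothing in their place. We allow the two remaining axioms to fail by $\eps$ and $\eta$, and we impose them only on regroupings of the one model being explained. Theorem~\ref{thm:main} bounds the resulting distance from \BII{} by $2\eta+(2d+2\sqrt d)\eps$, where $d$ is the number of features outside the set. Single features need one further condition, which concerns two-feature games only.

Second, we show that the bound is asymptotically exact, and we measure what the two discarded axioms contribute (Theorem~\ref{thm:sharp}). For $\eta=0$ and every interaction order $k\ge2$, the largest possible distance from \BII{} is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Additional axioms & Worst-case distance\\
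\hline
none & $(2+o(1))\,d\eps$\\
monotonicity & $(2+o(1))\,d\eps$\\
symmetry & between $d\eps$ and $(2+o(1))\,d\eps$\\
symmetry and monotonicity & exactly $(1-2^{-d})\,\eps$\\
\hline
\end{tabular}
\end{center}
The last row also holds for $k=1$. Its case $\eps=0$ is the main theorem of \cite{psz}.

Third, we drop the limit condition as well (Section~\ref{sec:geo}). Theorem~\ref{thm:local} describes all solutions of generalized 2-efficiency on the regroupings of a given model. Theorem~\ref{thm:global} gives a formula for all symmetric solutions on the class of all games.

\subsection{Related Work}
Our results draw on two lines of work in cooperative game theory.

\paragraph{Axioms for the Banzhaf Value:}
Lehrer \cite{lehrer} characterized the Banzhaf value through the merging of two players. Nowak \cite{nowak} combined 2-efficiency with symmetry, the dummy axiom and Young's marginality \cite{young}. Casajus gave a short proof of Nowak's theorem \cite{casajus11}, and then showed that these characterizations are redundant: 2-efficiency and the dummy axiom suffice \cite{casajus12}. Casajus and Tido Takeng \cite{ct} obtain further characterizations from second-order versions of these axioms. Underlying this work is the fact that a 2-efficient value is determined by its behavior on games with at most two players. Thus the exact case of our Theorem~\ref{thm:main} is known for single features. The induction behind it also adapts to the exact case for larger sets, but its errors grow exponentially in $d$ (see Section~\ref{sec:result}).

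\paragraph{Axioms for Interaction Indices:}
Grabisch and Roubens \cite{gr} introduced generalized 2-efficiency and the limit condition, and characterized \BII{} using these along with linearity, symmetry and a dummy axiom. Fujimoto, Kojadinovic and Marichal \cite{fkm} axiomatize broader classes of linear indices, and Ridaoui, Grabisch and Labreuche \cite{rgl} treat multichoice games, again assuming linearity and symmetry. The closest result to ours is that of \cite{psz}, where monotonicity replaces linearity and the dummy axiom. Later, Tsai, Yeh and Ravikumar \cite{tyr} characterized the Faith-Banzhaf index, whose top-order scores are those of \BII. They work within a class of weighted least-squares indices, and assume linearity, symmetry, dummy and generalized 2-efficiency.

All of these results concern axioms that hold exactly. Asking whether approximate solutions of a functional equation lie near exact ones goes back to Ulam and Hyers \cite{hyers}. We know of no earlier answer for 2-efficiency, and of no earlier classification of its solutions, even for single features.

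\section{Preliminaries}\label{sec:prelim}
Since features will be merged repeatedly, we build merging into the notation. The raw inputs, or \emph{atoms}, are the positive integers. A \emph{feature} is a nonempty finite set of atoms. A \emph{feature set} $N$ is a nonempty finite collection of disjoint features, and $n=|N|$. We write $S\cup i$ and $S\cup ij$ for $S\cup\{i\}$ and $S\cup\{i,j\}$.

A \emph{game} on $N$ is a function $v:2^N\to\R$ with $v(\emptyset)=0$. For a model $f$, a point of interest $\vec x$ and a baseline $\vec x'$, the game considered in \cite{psz} is $v(T)=f(\vec x_T,\vec x'_{N\setminus T})-f(\vec x')$. An \emph{interaction index} $I$ assigns a real number $I^v(S)$ to each game $v$ and each nonempty set $S$ of its features.\footnote{The axioms below do not determine a score for the empty set: doubling that score preserves all of them.}

Merging a nonempty set $T\subseteq N$ produces the feature $[T]=\bigcup_{i\in T}i$. We identify a partition $P$ of $N$ with the feature set $\{[B]:B\in P\}$. The \emph{reduced game} $v_P$ gives a collection of blocks the value that $v$ gives their union. We write $v_{[ij]}$ when only $i$ and $j$ are merged, and we count $v$ among its own reduced games. As in \cite{psz}, the outcome of several merges does not depend on their order.

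For disjoint $S,T\subseteq N$, the \emph{marginal effect} of $S$ at $T$ is
\[
m_S(T,v)=\sum_{L\subseteq S}(-1)^{|S\setminus L|}v(T\cup L).
\]
We denote \BII{} by $\beta$:
\begin{equation}\label{eq:bii}
\beta^v(S)=2^{|S|-n}\sum_{T\subseteq N\setminus S}m_S(T,v)
=2^{|S|-n}\sum_{T\subseteq N}(-1)^{|S\setminus T|}v(T).
\end{equation}

\section{Robust Axiomatic Characterization of Model Explanations}\label{sec:axiom}
The four axioms of \cite{psz} are the following.
\begin{description}
\item[Generalized 2-Efficiency (GE):] for distinct $i,j\in N$ and $R\subseteq N\setminus ij$,
\[
I^v(R\cup i)+I^v(R\cup j)=I^{v_{[ij]}}(R\cup[ij]).
\]
\item[Limit Condition (L):] $I^v(N)=m_N(\emptyset,v)$.
\item[Symmetry (S):] scores are unchanged when the features are renamed by a bijection between feature sets.\footnote{In \cite{psz} this is written for permutations of $N$. The distinction matters only in Theorem~\ref{thm:global}; our other results hold under either reading.}
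\item[Monotonicity (M):] for games $u,v$ on $N$, if $m_S(\cdot,u)=m_S(\cdot,v)$ then $I^u(S)=I^v(S)$. If $m_S(\cdot,u)\ge m_S(\cdot,v)$ and the two functions differ, then $I^u(S)>I^v(S)$.
\end{description}
For $\eps,\eta\ge0$, we write \GEe{} and \Le{} for the requirements that the two sides of (GE) and (L) differ by at most $\eps$ and $\eta$ respectively. For single features we use one more condition. Given (GE) and (L), it is the two-player standardness of Hart and Mas-Colell \cite{hm}.
\begin{description}
\item[Two-Feature Condition (T):] if $N=\{i,j\}$, then $I^v(i)-I^v(j)=v(i)-v(j)$.
\end{description}
\BII{} satisfies all five axioms (Lemma~\ref{lem:bii} in the appendix).

\subsection{Characterization Result}\label{sec:result}
We begin with an elementary observation, familiar for single features from the work on the Banzhaf value cited above.

\begin{lemma}\label{lem:triangle}
Let $i,j,l\in N$ be distinct, with $i\in S$ and $j\notin S$. There are sets $S_1=S$, $S_2$, $S_3$, any two of which have the form $R\cup a$ and $R\cup b$ with distinct $a,b\in\{i,j,l\}$ and $R\subseteq N\setminus ab$. For every set function $x$,
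\[
2x(S)=\big(x(S_1)+x(S_2)\big)+\big(x(S_1)+x(S_3)\big)-\big(x(S_2)+x(S_3)\big).
\]
\end{lemma}
\begin{proof}
Take $S_2=(S\setminus i)\cup j$. Take $S_3=(S\setminus i)\cup l$ if $l\notin S$, and $S_3=(S\setminus l)\cup j$ if $l\in S$. The identity is immediate.
\end{proof}

If $2\le|S|<n$, then Lemma~\ref{lem:triangle} and (GE) express $I^v(S)$ through scores of the same order in games with $n-1$ features. By induction, (GE) and (L) determine $I^v(S)$. However, each step multiplies the error bound by $3/2$, so for approximate axioms this argument only gives a bound of order $(3/2)^{n-|S|}(\eps+\eta)$. Our main theorem gives the true rate.

\begin{theorem}\label{thm:main}
Let $v$ be a game on $N$, and let $I$ satisfy \GEe{} and \Le{} on the reduced games of $v$. Then for every $S\subseteq N$ with $|S|\ge2$, writing $d=n-|S|$,
\begin{equation}\label{eq:main}
|I^v(S)-\beta^v(S)|\le(2-2^{-d})\,\eta+(2d+2\sqrt d)\,\eps .
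\end{equation}
The same bound holds for $|S|=1$ if, in addition, the two sides of \textup{(T)} differ by at most $2\eta+2\eps$ in every two-feature reduced game of $v$.
\end{theorem}

The proof grows two merged features at random and follows the difference between their errors. Under (GE) this difference is a martingale, so under \GEe{} the violations add up without being amplified. Processing the features in random order makes one kind of violation nearly cancel, which gives the optimal constant.

\begin{proof}
Let $D=I-\beta$. Then $D$ satisfies \GEe, and its value on the full feature set of any reduced game of $v$ is at most $\eta$ in absolute value. Fix $i\in S$, and put $R=S\setminus i$ and $W=N\setminus R$.

\medskip\noindent\emph{Step 1: a one-step identity.}
For disjoint $A,B\subseteq W$, let $v_{A,B}=v_{B,A}$ be the reduced game in which $A$ is merged into one feature and $B$ into another. An empty set is ignored, and all other features are left alone. If $X$ is nonempty and is $A$, $B$ or a single feature of $W\setminus(A\cup B)$, put
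\[
\phi_{A,B}(X)=D^{v_{A,B}}(R\cup[X]).
\]
Put $\phi_{A,B}(\emptyset)=0$. With $j$ ranging over $W\setminus(A\cup B)$, define
\begin{align*}
q(A,B)&=\phi_{A,B}(A)-\phi_{A,B}(B),\\
\alpha(A,B,j)&=\phi_{A,B}(A)+\phi_{A,B}(j)-\phi_{A\cup j,B}(A\cup j),\\
\gamma(A,B)&=\phi_{A,B}(A)+\phi_{A,B}(B)-\phi_{A\cup B,\emptyset}(A\cup B).
\end{align*}
We have $\alpha(A,B,j)=0$ if $A$ is empty, and $\gamma(A,B)=0$ if $A$ or $B$ is empty. In all other cases $\alpha$ and $\gamma$ are differences between the two sides of an instance of (GE). Hence $|\alpha|\le\eps$ and $|\gamma|\le\eps$.

Let $y=\phi_{A\cup B\cup j,\emptyset}(A\cup B\cup j)$. The definitions give
\begin{align*}
q(A\cup j,B)+\gamma(A\cup j,B)&=2\phi_{A\cup j,B}(A\cup j)-y,\\
q(A,B\cup j)-\gamma(A,B\cup j)&=y-2\phi_{A,B\cup j}(B\cup j),\\
\alpha(A,B,j)-\alpha(B,A,j)&=q(A,B)-\phi_{A\cup j,B}(A\cup j)+\phi_{A,B\cup j}(B\cup j).
\end{align*}
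Adding the average of the first two lines to the third, we obtain
\begin{equation}\label{eq:step}
\begin{split}
q(A,B)={}&\tfrac12\big[q(A\cup j,B)+\gamma(A\cup j,B)\big]
+\tfrac12\big[q(A,B\cup j)-\gamma(A,B\cup j)\big]\\
&+\alpha(A,B,j)-\alpha(B,A,j).
\end{split}
\end{equation}

\medskip\noindent\emph{Step 2: random merging.}
Let $j_1,\dots,j_d$ be a uniformly random ordering of $N\setminus S$. Let $\xi_1,\dots,\xi_d\in\{-1,1\}$ be independent uniform signs, independent of the ordering. For $0\le t\le d$, set
\[
A_t=\{i\}\cup\{j_s:s\le t,\ \xi_s=1\},\qquad B_t=\{j_s:s\le t,\ \xi_s=-1\}.
\]
Then $q(A_0,B_0)=D^v(S)$. Apply \eqref{eq:step} to $(A_{t-1},B_{t-1},j_t)$. The first line of its right-hand side is the average over $\xi_t$ of $q(A_t,B_t)+\xi_t\gamma(A_t,B_t)$. Taking expectations and summing over $t$ gives
\begin{equation}\label{eq:sum}
\begin{split}
D^v(S)={}&\E\,q(A_d,B_d)
+\sum_{t=1}^d\E\big[\alpha(A_{t-1},B_{t-1},j_t)-\alpha(B_{t-1},A_{t-1},j_t)\big]\\
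&+\sum_{t=1}^d\E\big[\xi_t\,\gamma(A_t,B_t)\big].
\end{split}
\end{equation}

\medskip\noindent\emph{Step 3: the two sums.}
The set $B_{t-1}$ is empty with probability $2^{1-t}$. So the absolute value of the first sum in \eqref{eq:sum} is at most
\begin{equation}\label{eq:alpha}
\sum_{t=1}^d(2-2^{1-t})\,\eps=(2d-2+2^{1-d})\,\eps .
\end{equation}
The pairs $(j_1,\xi_1),\dots,(j_t,\xi_t)$ are exchangeable, and permuting them does not change $(A_t,B_t)$. Therefore $\E[\xi_t\gamma(A_t,B_t)]=\E[\bar\xi_t\gamma(A_t,B_t)]$, where $\bar\xi_t=(\xi_1+\dots+\xi_t)/t$. Since $\E|\bar\xi_t|\le(\E\bar\xi_t^{\,2})^{1/2}=t^{-1/2}$, the absolute value of the second sum is at most
\begin{equation}\label{eq:gamma}
\eps\sum_{t=1}^dt^{-1/2}\le2\sqrt d\,\eps .
\end{equation}

\medskip\noindent\emph{Step 4: the final position.}
If $B_d=\emptyset$, then $q(A_d,B_d)$ is the value of $D$ on the full feature set $R\cup[W]$ of a reduced game, so $|q(A_d,B_d)|\le\eta$.

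Otherwise the game $u=v_{A_d,B_d}$ has feature set $R\cup ab$, where $a=[A_d]$ and $b=[B_d]$, and
\[
q(A_d,B_d)=D^u(R\cup a)-D^u(R\cup b).
\]
We claim that this is at most $2\eta+2\eps$ in absolute value. If $R=\emptyset$, the claim is the assumption on (T). If not, choose $r\in R$ and put $Z=(R\setminus r)\cup ab$. Apply \GEe{} to the pair $r,b$ with base set $(R\setminus r)\cup a$. The merged set is the full feature set of $u_{[rb]}$, so
\[
|D^u(R\cup a)+D^u(Z)|\le\eta+\eps .
\]
Exchanging the roles of $a$ and $b$ gives $|D^u(R\cup b)+D^u(Z)|\le\eta+\eps$, and the claim follows by subtraction. As $B_d$ is empty with probability $2^{-d}$,
\begin{equation}\label{eq:end}
|\E\,q(A_d,B_d)|\le(2-2^{-d})\,\eta+(2-2^{1-d})\,\eps .
\end{equation}
The bounds \eqref{eq:alpha}, \eqref{eq:gamma} and \eqref{eq:end} add up to \eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor:exact}
On any class of games closed under merging, an index satisfying \textup{(GE)} and \textup{(L)} agrees with \BII{} on all sets of at least two features. On such a class, \BII{} is the only index satisfying \textup{(GE)}, \textup{(L)} and \textup{(T)}.
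\end{corollary}

The corollary applies, for instance, to monotone games, to $\{0,1\}$-valued games, and to the regroupings of a single model. Theorem~\ref{thm:main} also constrains competing methods. Take any index satisfying (L), such as the Shapley interaction index of \cite{gr}. If it differs from \BII{} by $\Delta>0$ on a set of at least two features, then it violates (GE) by at least $\Delta/(2d+2\sqrt d)$ on some regrouping of the same model.

\subsection{Explaining the Role of Each Axiom}\label{sec:roles}
None of the three axioms in Corollary~\ref{cor:exact} can be omitted. The Shapley interaction index satisfies (L) and (T), and the index $\beta^v(S)+2^{|S|-n}$ satisfies (GE) and (T). The next example shows that single features need an extra condition, and that neither (S) nor (M) alone can serve.

\begin{example}\label{ex:single}
Keep $I^v(S)=\beta^v(S)$ for $|S|\ge2$. Setting $I^v(i)=2^{1-n}v(N)$ gives an index satisfying (GE), (L) and (S). Alternatively, set
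\[
I^v(i)=\beta^v(i)+\one[1\in i]-\one[2\in i]
\]
when the atoms $1$ and $2$ both belong to $[N]$, and $I^v(i)=\beta^v(i)$ otherwise. This index satisfies (GE), (L) and (M).
\end{example}

For larger sets, (S) and (M) are logically redundant, but they still affect how errors accumulate. Fix $k\ge1$, $d\ge0$ and $\eps,\eta\ge0$. Let $\err$ be the supremum of $|I^v(S)-\beta^v(S)|$ over all indices satisfying \GEe{} and \Le{} on all games, all games $v$ with $k+d$ features, and all sets $S$ of size $k$. Define $\err_{\mathrm M}$, $\err_{\mathrm S}$ and $\err_{\mathrm{SM}}$ in the same way, with the indicated axioms also imposed.

\begin{theorem}\label{thm:sharp}
For every $k\ge2$ and $d\ge0$:
\begin{enumerate}
\item[\textup{(a)}] $(2-2^{-d})\eta+(2d-1+2^{-d})\eps\le\err_{\mathrm M}\le\err\le(2-2^{-d})\eta+(2d+2\sqrt d)\eps$;
\item[\textup{(b)}] $d\eps\le\err_{\mathrm S}\le\err$;
\item[\textup{(c)}] $\err_{\mathrm{SM}}=2^{-d}\eta+(1-2^{-d})\eps$.
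\end{enumerate}
Part \textup{(c)} also holds for $k=1$.
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thm:main}, only the first inequality needs proof. Call a feature \emph{marked} if it contains one of the atoms $1,\dots,k$. A feature set has at most $k$ marked features. Let $r(S)$ be the number of unmarked features in $S$. For integers $t,r\ge0$, define
\[
g_t(r)=2\cdot\one[r=0]-2^{-t},\qquad
h_t(r)=\begin{cases}2t-1+2^{-t}&r=0,\\ -1+2^{-t}&r=1,\\ 0&r\ge2.\end{cases}
\]
Let $I=\beta$ on sets of size other than $k$, and for $|S|=k$ let
\[
I^v(S)=\beta^v(S)+\eta\,g_{n-k}(r(S))+\eps\,h_{n-k}(r(S)).
\]
The added terms do not depend on the values of $v$, so (M) holds. Since $|g_0|=1$ and $h_0=0$, \Le{} holds.

To check \GEe, let $R\subseteq N\setminus ij$ have size $k-1$, and put $t=n-k\ge1$. If neither $i$ nor $j$ is marked, then $R\cup i$, $R\cup j$ and $R\cup[ij]$ have the same number $r\ge1$ of unmarked features. The same is true if both are marked, because $R$ then contains at most $k-2$ marked features. In these cases the contributions of $g$ and $h$ to the violation of (GE) are
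\[
2g_t(r)-g_{t-1}(r)=0,\qquad 2h_t(r)-h_{t-1}(r)=-\one[r=1].
\]
If exactly one of $i,j$ is marked, put $r=r(R)$. The contributions are now
\[
g_t(r)+g_t(r+1)-g_{t-1}(r)=0,\qquad
h_t(r)+h_t(r+1)-h_{t-1}(r)=\begin{cases}1&r=0,\\ -2^{-t}&r=1,\\ 0&r\ge2.\end{cases}
\]
Thus \GEe{} holds. When $n=k+d$ and $S$ consists of $k$ marked features, the distance from \BII{} is $\eta g_d(0)+\eps h_d(0)$, which is the stated lower bound.

\medskip
(b) Let $\tau(x)=\max(0,\min(1,x))$ and
\[
\mu^v(S)=2^{1-|S|}\beta^{\tau\circ v}(S)=2^{1-n}\sum_{T\subseteq N}(-1)^{|S\setminus T|}\tau(v(T)).
\]
Half of the signs are positive, so $|\mu^v(S)|\le1$. Applying $\tau$ commutes with merging and renaming, so $\mu$ satisfies (GE) and (S). The index
\[
I^v(S)=\beta^v(S)+\eps\,(n-|S|)\,\mu^v(S)
\]
therefore satisfies (S) and (L), and the two sides of (GE) differ by $\eps\,|\mu^{v_{[ij]}}(R\cup[ij])|\le\eps$. For the game $v(T)=|S\cap T|\bmod2$ we have $|\mu^v(S)|=1$, which gives distance $d\eps$.

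\medskip
(c) Put $e_d=2^{-d}\eta+(1-2^{-d})\eps$, so that $e_0=\eta$ and $2e_d=e_{d-1}+\eps$. The index $\beta^v(S)+e_{n-|S|}$ satisfies all four requirements, so $\err_{\mathrm{SM}}\ge e_d$.

For the upper bound we use marginality to pass to a game in which two features are interchangeable, in the spirit of Casajus's proof of Nowak's theorem \cite{casajus11}. Let $D=I-\beta$ and induct on $d$, with $k$ fixed. The case $d=0$ is \Le. For $d\ge1$, choose $i\in S$ and $j\notin S$, and put $R=S\setminus i$. Define a game $u$ on $N$ by setting, for $T\subseteq N\setminus ij$,
\[
u(T)=0,\qquad u(T\cup i)=u(T\cup j)=m_i(T,v),\qquad u(T\cup ij)=m_i(T,v)+m_i(T\cup j,v).
\]
Then $m_i(\cdot,u)=m_i(\cdot,v)$. Since $m_S(T,\cdot)=\sum_{L\subseteq R}(-1)^{|R\setminus L|}m_i(T\cup L,\cdot)$, also $m_S(\cdot,u)=m_S(\cdot,v)$. Moreover, $u$ is invariant under the transposition of $i$ and $j$. Both $I$ and $\beta$ satisfy (M) and (S), so $D^v(S)=D^u(R\cup i)=D^u(R\cup j)$. By \GEe{} and the induction hypothesis,
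\[
2|D^v(S)|\le|D^{u_{[ij]}}(R\cup[ij])|+\eps\le e_{d-1}+\eps=2e_d.\qedhere
\]
\end{proof}

\section{The Geometry of 2-Efficient Explanations}\label{sec:geo}
\BII{} has a second description, emphasized in \cite{psz}. View a game $w$ as a function on $\{0,1\}^N$, and take its least-squares approximation by a multilinear polynomial of degree at most $k$. For $|S|=k$, the coefficient of $\prod_{i\in S}x_i$ is $\beta^w(S)$ \cite{hh,gmr}. We now show that (GE) alone forces an explanation to arise in this way. The only freedom lies in which function is approximated, and one function serves for all regroupings.

\begin{theorem}\label{thm:local}
Let $v$ be a game on $N$ and let $k\ge1$. An index $I$ satisfies \textup{(GE)} for sets of size $k$ on the reduced games of $v$ if and only if there is a game $w$ on $N$ such that
\[
I^{v_P}(S)=\beta^{w_P}(S)
\]
for every partition $P$ of $N$ and every $S\subseteq P$ with $|S|=k$.
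\end{theorem}

\begin{proof}
Sufficiency holds because $\beta$ satisfies (GE). For necessity, write $P/T$ for the result of merging the features $T\subseteq P$. Call a family of numbers $J(P,S)$, indexed by partitions $P$ of $N$ and $k$-element sets $S\subseteq P$, a \emph{$k$-system} if it satisfies
\begin{equation}\label{eq:system}
J(P/ij,R\cup[ij])=J(P,R\cup i)+J(P,R\cup j)
\end{equation}
for all distinct $i,j\in P$ and all $R\subseteq P\setminus ij$ of size $k-1$. We show by downward induction on $k$ that every $k$-system has the form $\beta^{w_P}(S)$. For $k>n$ the family is empty and $w=0$ works.

Let $J$ be a $k$-system. For $U\subseteq P$ with $|U|=k+2$, choose distinct $a,b\in U$ and put
\[
K(P,U)=4\big[J(P/ab,U\setminus ab)-J(P,U\setminus ab)\big].
\]
This does not depend on the choice of $a,b$. To see this, let $c$ be a third element of $U$ and let $Q=U\setminus abc$. Two applications of \eqref{eq:system} give
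\[
J(P/ab,Q\cup c)-J(P,Q\cup c)=J(P/abc,Q\cup[abc])-\sum_{x\in\{a,b,c\}}J(P,Q\cup x).
\]
The right-hand side is symmetric in $a,b,c$. So overlapping pairs give the same value, and any two pairs in $U$ are joined by a chain of overlapping pairs.

Next, $K$ is a $(k+2)$-system. Let $R\subseteq P\setminus ij$ have size $k+1\ge2$. Choose distinct $a,b\in R$ and put $Q=R\setminus ab$. Using the pair $a,b$ throughout, and applying \eqref{eq:system} in $P/ab$ and in $P$, we get
\begin{align*}
K(P,R\cup i)+K(P,R\cup j)
&=4\big[J((P/ab)/ij,Q\cup[ij])-J(P/ij,Q\cup[ij])\big]\\
&=K(P/ij,R\cup[ij]).
\end{align*}

By induction, $K(P,U)=\beta^{w'_P}(U)$ for some game $w'$. By Lemma~\ref{lem:bii}(c), there is a game $w$ with $\beta^w(S)=J(N,S)$ for $|S|=k$ and $\beta^w(U)=\beta^{w'}(U)$ for $|U|>k$. Here $N$ stands for the partition into single features. Axiom (GE) and Lemma~\ref{lem:bii}(b) express each \BII{} score after a merge through scores of the same or higher order before it. Hence $\beta^{w_P}(U)=\beta^{w'_P}(U)$ for all $P$ and all $|U|>k$. For $S\subseteq P\setminus ij$ of size $k$, the definition of $K$ now reads
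\begin{equation}\label{eq:outside}
J(P/ij,S)=J(P,S)+\tfrac14\beta^{w_P}(S\cup ij).
\end{equation}
Equations \eqref{eq:system} and \eqref{eq:outside} determine $J(P/ij,\cdot)$ from $J(P,\cdot)$. By Lemma~\ref{lem:bii}, the family $\beta^{w_P}(S)$ obeys the same two equations. The two families agree at $P=N$, so they agree for all $P$.
\end{proof}

Theorem~\ref{thm:local} does not say how the surrogate $w$ depends on $v$. Under symmetry, this dependence is tightly restricted: apart from a term common to all sets of a given size, each coalition contributes a function of its own value, the value of its complement, and $v(N)$.

\begin{theorem}\label{thm:global}
An index $I$ satisfies \textup{(GE)} and \textup{(S)} on all games if and only if, for each $k\ge1$, there are functions $G_k:\R\to\R$ and $F_k:\R^3\to\R$ such that, whenever $|S|=k$,
\begin{equation}\label{eq:global}
I^v(S)=2^{k-n}\Big[G_k(v(N))+\sum_{\emptyset\ne T\subsetneq N}(-1)^{|S\setminus T|}\,F_k\big(v(T),v(N\setminus T),v(N)\big)\Big].
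\end{equation}
\end{theorem}

\begin{proof}
Formula \eqref{eq:global} is invariant under renaming. When its instances for $R\cup i$ and $R\cup j$ are added, the terms in which $T$ contains exactly one of $i,j$ cancel, and all other terms are doubled. The result is \eqref{eq:global} for $v_{[ij]}$ and $R\cup[ij]$. This proves sufficiency.

For necessity, fix $k$. We decompose $I$ by M\"obius inversion over partitions, and show that only partitions with at most two blocks contribute.

For a partition $\pi$ of $N$, define a game $v^\pi$, still on $N$, by $v^\pi(T)=v(T)$ if $T$ is a union of blocks of $\pi$, and $v^\pi(T)=0$ otherwise. Write $\sigma\succeq\pi$ if $\sigma$ is coarser than or equal to $\pi$. For $|S|=k$, define $C^v_\sigma(S)$ recursively, starting from the coarsest partition, by
\begin{equation}\label{eq:mobius}
I^{v^\pi}(S)=\sum_{\sigma\succeq\pi}C^v_\sigma(S)\qquad\text{for all }\pi.
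\end{equation}
The finest partition gives $I^v(S)=\sum_\sigma C^v_\sigma(S)$. Since $(v^\sigma)^\rho=v^\rho$ for $\rho\succeq\sigma$, the number $C^v_\sigma(S)$ depends on $v$ only through $v^\sigma$. By (S), it is unchanged when $v$, $\sigma$ and $S$ are renamed together.

Write $i\sim_\sigma j$ if $i$ and $j$ share a block of $\sigma$, and identify such partitions $\sigma$ with partitions of the features of $v_{[ij]}$. If $\pi'$ is obtained from $\pi$ by uniting the blocks of $i$ and $j$, then $(v^\pi)_{[ij]}=(v_{[ij]})^{\pi'}$. So (GE) for $v^\pi$ reads
\[
\sum_{\sigma\succeq\pi}\big[C^v_\sigma(R\cup i)+C^v_\sigma(R\cup j)\big]
=\sum_{\sigma\succeq\pi,\ i\sim_\sigma j}C^{v_{[ij]}}_\sigma(R\cup[ij]).
\]
This holds for every $\pi$, so induction from the coarsest partition gives
\begin{equation}\label{eq:component}
C^v_\sigma(R\cup i)+C^v_\sigma(R\cup j)=
\begin{cases}C^{v_{[ij]}}_\sigma(R\cup[ij])&\text{if }i\sim_\sigma j,\\ 0&\text{otherwise.}\end{cases}
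\end{equation}

\begin{description}
\item[Case 1: $\sigma$ has at least three blocks.]
Suppose first that $S\ne N$. Some $i\in S$ and $j\notin S$ lie in different blocks, since otherwise all features would share a block. Choose $l$ in a third block. By \eqref{eq:component}, the three pairwise sums in Lemma~\ref{lem:triangle} vanish for $x=C^v_\sigma$. Hence $C^v_\sigma(S)=0$.

If $S=N$, rename the features so that $v=u_{[ij]}$ for some game $u$ with one more feature. Then \eqref{eq:component} writes $C^v_\sigma(N)$ as a sum of two values of $C^u_\sigma$ on proper subsets, and both are zero.

\item[Case 2: $\sigma=\{T,N\setminus T\}$ has two blocks.]
The number $(-1)^{|S\setminus T|}C^v_\sigma(S)$ is unchanged when an element of $S$ is exchanged for one outside $S$. For an exchange within a block, this holds because the transposition fixes $v^\sigma$ and $\sigma$. For an exchange across blocks, both factors change sign, by \eqref{eq:component}. So the number does not depend on $S$.

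By invariance under renaming, it depends only on $p=|T|$, $p'=|N\setminus T|$ and $(x,y,z)=(v(T),v(N\setminus T),v(N))$. Fix $(x,y,z)$ and call the number $H(p,p')$. It is defined for $p,p'\ge1$ with $p+p'\ge k$. Applying \eqref{eq:component} to two features in the same block of a game with $p+p'+1$ features gives
\[
2H(p+1,p')=H(p,p')=2H(p,p'+1).
\]
Any two admissible pairs $(p,p')$ have a common upper bound, so $2^{p+p'-k}H(p,p')$ is constant. Call this constant $2F_k(x,y,z)$. Then
\[
C^v_\sigma(S)=2^{k-n}(-1)^{|S\setminus T|}\cdot2F_k\big(v(T),v(N\setminus T),v(N)\big),
\]
and this is valid with either block of $\sigma$ as $T$. Averaging over the two choices and summing over all two-block partitions gives the $F_k$ terms of \eqref{eq:global}.

\item[Case 3: $\sigma$ has one block.]
By invariance under renaming, $C^v_\sigma(S)$ depends only on $n$ and $v(N)$. By \eqref{eq:component}, it halves when $n$ increases by one. It therefore has the form $2^{k-n}G_k(v(N))$.
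\end{description}
Adding the three cases gives \eqref{eq:global}.
\end{proof}

\begin{example}
The choice $G_k=0$ and $F_k(x,y,z)=x$ gives \BII. The choice $G_k=0$ and $F_k(x,y,z)=\one[x>y]$ gives an ordinal explanation, which only records whether keeping a set of features yields a higher prediction than keeping its complement. It is discontinuous, yet exactly consistent under merging. By Corollary~\ref{cor:exact} and Theorem~\ref{thm:global}, the indices satisfying (GE), (S) and (L) are precisely those that equal \BII{} for $k\ge2$ and are given by \eqref{eq:global} for $k=1$, with $G_1(z)=z$ and $F_1$ arbitrary.
\end{example}

\section{Discussion and Future Work}
The axiomatic case for \BII{} rests mainly on consistency under merging. That axiom forces an explanation of each order to be the \BII{} of some surrogate. For interactions of two or more features, the limit condition then forces the scores to be those of the model itself. Small violations of these two axioms accumulate at most linearly in the number of features, and they stay bounded when symmetry and monotonicity also hold.

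Two quantitative questions remain open. The bounds in Theorem~\ref{thm:sharp}(a) agree exactly in $\eta$ and to leading order in $\eps$, but differ by $O(\sqrt d\,\eps)$, and we do not know the second-order term. Under symmetry alone, we have only placed the leading constant between $1$ and $2$.

\begin{thebibliography}{99}
\bibitem{casajus11} A.~Casajus. Marginality, differential marginality, and the Banzhaf value. \emph{Theory and Decision} 71:365--372, 2011.
\bibitem{casajus12} A.~Casajus. Amalgamating players, symmetry, and the Banzhaf value. \emph{International Journal of Game Theory} 41:497--515, 2012.
\bibitem{ct} A.~Casajus and R.~Tido Takeng. Second-order productivity, second-order payoffs, and the Banzhaf value. \emph{International Journal of Game Theory}, 2024. doi:10.1007/s00182-024-00893-4.
\bibitem{fkm} K.~Fujimoto, I.~Kojadinovic and J.-L.~Marichal. Axiomatic characterizations of probabilistic and cardinal-probabilistic interaction indices. \emph{Games and Economic Behavior} 55:72--99, 2006.
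\bibitem{gmr} M.~Grabisch, J.-L.~Marichal and M.~Roubens. Equivalent representations of set functions. \emph{Mathematics of Operations Research} 25:157--178, 2000.
\bibitem{gr} M.~Grabisch and M.~Roubens. An axiomatic approach to the concept of interaction among players in cooperative games. \emph{International Journal of Game Theory} 28:547--565, 1999.
\bibitem{hh} P.~L.~Hammer and R.~Holzman. Approximations of pseudo-Boolean functions; applications to game theory. \emph{Zeitschrift f\"ur Operations Research} 36:3--21, 1992.
\bibitem{hm} S.~Hart and A.~Mas-Colell. Potential, value, and consistency. \emph{Econometrica} 57:589--614, 1989.
\bibitem{hyers} D.~H.~Hyers. On the stability of the linear functional equation. \emph{Proceedings of the National Academy of Sciences} 27:222--224, 1941.
\bibitem{lehrer} E.~Lehrer. An axiomatization of the Banzhaf value. \emph{International Journal of Game Theory} 17:89--99, 1988.
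\bibitem{nowak} A.~S.~Nowak. On an axiomatization of the Banzhaf value without the additivity axiom. \emph{International Journal of Game Theory} 26:137--141, 1997.
\bibitem{psz} N.~Patel, M.~Strobel and Y.~Zick. High dimensional model explanations: an axiomatic approach. arXiv:2006.08969, 2020.
\bibitem{rgl} M.~Ridaoui, M.~Grabisch and C.~Labreuche. An axiomatisation of the Banzhaf value and interaction index for multichoice games. HAL halshs-01814977, 2018.
\bibitem{tyr} C.-P.~Tsai, C.-K.~Yeh and P.~Ravikumar. Faith-Shap: the faithful Shapley interaction index. \emph{Journal of Machine Learning Research} 24, 2023. arXiv:2203.00870.
\bibitem{young} H.~P.~Young. Monotonic solutions of cooperative games. \emph{International Journal of Game Theory} 14:65--72, 1985.
\end{thebibliography}

\appendix
\section{Technical Facts about \BII}
The following facts are standard (see \cite{gmr,gr}). We include their short proofs.

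\begin{lemma}\label{lem:bii}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] \BII{} satisfies \textup{(GE)}, \textup{(L)}, \textup{(S)}, \textup{(M)} and \textup{(T)}.
\item[\textup{(b)}] For nonempty $S\subseteq N\setminus ij$, we have $\beta^{v_{[ij]}}(S)=\beta^v(S)+\frac14\beta^v(S\cup ij)$.
\item[\textup{(c)}] Any assignment of real numbers to the nonempty subsets of $N$ equals $\beta^w$ for some game $w$ on $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Axioms (L), (S) and (M) are immediate from the first expression in \eqref{eq:bii}. If $N=\{i,j\}$, then $\beta^v(i)=\frac12\big(v(i)+v(N)-v(j)\big)$, which gives (T).

Write $\chi_S(T)=(-1)^{|S\setminus T|}$. If $T$ contains exactly one of $i,j$, then $\chi_i(T)+\chi_j(T)$ and $1+\chi_i(T)\chi_j(T)$ both vanish. Otherwise they equal $2\chi_i(T)$ and $2$ respectively. By \eqref{eq:bii},
\begin{align*}
\beta^v(R\cup i)+\beta^v(R\cup j)&=2^{|R|+1-n}\sum_{T\subseteq N}\chi_R(T)\big(\chi_i(T)+\chi_j(T)\big)v(T),\\
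\beta^v(S)+\tfrac14\beta^v(S\cup ij)&=2^{|S|-n}\sum_{T\subseteq N}\chi_S(T)\big(1+\chi_i(T)\chi_j(T)\big)v(T).
\end{align*}
The right-hand sides are therefore $\beta^{v_{[ij]}}(R\cup[ij])$ and $\beta^{v_{[ij]}}(S)$. This proves (GE) and (b).

For (c), the functions $\chi_S$, $S\subseteq N$, are pairwise orthogonal and have squared norm $2^n$. Given numbers $b_S$, the game $w=\sum_{S\ne\emptyset}2^{-|S|}b_S\,(\chi_S-\chi_S(\emptyset))$ thus has $\beta^w(S)=b_S$ for every nonempty $S$.
\end{proof}

\end{document}
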